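# Adaptive Context Trees Without Sample Splitting

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the estimation of a conditional distribution on an alphabet of size $a$ by an unknown context tree $\mathcal S$, in Kullback–Leibler risk. For exchangeable samples of size $N$, Vert obtained an excess risk $C|\mathcal S|/N$ with $C\approx a+2\sqrt{a\log a}$, where the square root comes from splitting the sample. We prove that smoothed frequency estimators can be aggregated on the sample they are trained on, at a cost that is simply added to their own. This gives $C=a+O(\log^2a)$ for exchangeable samples and $C=a/2+O(\log a)$ for independent samples, at every sample size and depth. The corresponding lower bounds are $a-1$ and $(a-1)/2$, even when the tree is known. The same estimators adapt to the supports of the conditional distributions.**

***Index Terms*—Aggregation of estimators, context trees, Kullback–Leibler risk, leave-one-out loss, oracle inequality.**

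## I. Introduction

SUPPOSE that a letter $Y$ from an alphabet of size $a$ must be predicted from a string $X$, with the help of $N-1$ earlier pairs. A context tree $\mathcal S$ sorts the strings into $|\mathcal S|$ cells and attaches a distribution $\theta_s$ to each of them. Since the right tree is not known, one looks for a single estimator $\hat P$ whose Kullback–Leibler risk satisfies

$$R_{P_N}(\hat P)\le\inf_{\mathcal S,\theta}\Big\{R_{P_N}(P_{\mathcal S,\theta})+\frac{C|\mathcal S|}{N}\Big\}\tag{1}$$

whatever the law $P_N$ of the sample. Vert [1, Theorem 4] proved (1) for all exchangeable laws, with a constant slightly larger than

$$(a-1)+2\sqrt{(a-1)(1+\log a)}+(1+\log a).\tag{2}$$

The first term pays for the parameters and the last for the tree. The middle term arises because the observations used to weigh the trees are withheld from the estimation of the parameters.

We remove this term and identify the best constant in (1) up to a polylogarithmic additive error. Writing $C_{\rm ex}$ and $C_{\rm iid}$ for the best constants over exchangeable and over independent and identically distributed (i.i.d.) samples, we show (Theorems 4 and 5) that

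$$a-1\le C_{\rm ex}\le a+O(\log^2a),\qquad \frac{a-1}2\le C_{\rm iid}\le\frac a2+O(\log a).\tag{3}$$

A node whose distribution has bounded support costs only $O(\log^2 a)$ and $O(\log a)$, respectively. The support-adaptive bound of [1] charges it at least $\sqrt{(a-1)(1+\log a)}$. The main tool is an aggregation inequality valid for every individual sample (Theorem 3).

Earlier methods pay for adaptation in other ways. Averaging the predictions of context-tree weighting [2] gives a bound with an extra factor $\log N$. The progressive mixtures of Barron [3], Catoni [4], and Yang [5] compete with estimators trained on part of the sample, as does the adaptive procedure of [6]. The penalized likelihood bounds of [7] concern a weaker loss. Recent results on aggregation [8]–[10] treat candidates fixed in advance. For a single multinomial model, the asymptotic constants are $(a-1)/2$ in the i.i.d. case [11], [12] and $a-1$ for the leave-one-out loss [13]; see also [14]–[16] for large alphabets, small supports, and fixed partitions.

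The result closest to Theorem 3 is due to Leung and Barron [17], and was extended in [18]. They aggregate least squares estimators in Gaussian regression at an additive cost, without splitting, by means of Stein's identity. We borrow their principle that the gain from mixing can pay for reusing the data. Here the loss is unbounded and there is no noise model, so we integrate by parts with respect to an artificial random subsample.

Section II fixes the notation. Sections III and IV provide the primary estimators and the prior. The main results are stated in Section V, and the aggregation inequality is proved in Section VI. Section VII lowers (2) for every $a$ by a simpler method, and Section VIII contains the lower bounds.

## II. Definitions and Framework

Fix integers $a\ge2$, $D\ge0$, and $N\ge2$. Let $\mathcal A=\{1,\dots,a\}$ and $\mathcal X=\mathcal A^D$. Logarithms are natural, $0\log0=0$, and $H_n=\sum_{k=1}^n1/k$.

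### A. Risk and Leave-One-Out Loss

The pairs $Z_i=(X_i,Y_i)\in\mathcal X\times\mathcal A$, $1\le i\le N$, have joint law $P_N$. The *risk* of an estimator $\hat P$ is

$$R_{P_N}(\hat P)=\boldsymbol E_{P_N}\log\frac{P_N(Y_N\mid X_N;Z_1^{N-1})}{\hat P(Y_N\mid X_N;Z_1^{N-1})}.$$

Suppose that $\hat P$ is symmetric in its $N-1$ training pairs, and let $z^{-i}$ be the sample $z_1^N$ with $z_i$ removed. The *leave-one-out loss* of $\hat P$ is

$$\mathcal L(\hat P)=\sum_{i=1}^N\log\frac1{\hat P(y_i\mid x_i;z^{-i})}.$$

If $P_N$ is exchangeable and $P'$ is a fixed conditional distribution with finite risk, then

$$R_{P_N}(\hat P)-R_{P_N}(P')=\frac1N\boldsymbol E_{P_N}\big[\mathcal L(\hat P)-\mathcal L(P')\big].\tag{4}$$

### B. Tree Models With Supports

As in [1], $\mathcal C_D$ is the class of *trees*: nonempty sets of strings of length at most $D$ that are closed under taking suffixes. For a tree $\mathcal S$, let $s(x)$ be the longest suffix of $x$ in $\mathcal S$. The *cell* of a node $s$ is $\{x:s(x)=s\}$. A family $\theta=(\theta_s)_{s\in\mathcal S}$ of distributions on $\mathcal A$ defines $P_{\mathcal S,\theta}(y\mid x)=\theta_{s(x)}(y)$.

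A *model* $m$ is a tree together with nonempty sets $A_s\subset\mathcal A$, $s\in\mathcal S$, of sizes $k_s$. The finite set of all models is $\mathcal M$. The model *of* $(\mathcal S,\theta)$ is the one in which $A_s$ is the support of $\theta_s$.

Given a model, $\mu_n(s,y)$ counts the indices $i\le n$ with $s(x_i)=s$ and $y_i=y$, and $\nu_n(s)=\sum_y\mu_n(s,y)$.

## III. Estimators for a Given Model

A *rule* is a sequence $(\gamma_n)_{n\ge0}$ such that

$$\tfrac12\le\gamma_n\le1\quad(n\ge0),\qquad|\gamma_n-\gamma_{n-1}|\le1/n\quad(n\ge1).\tag{5}$$

The function $f(n)=n+\gamma_n$ is then increasing. With $s=s(x_N)$, the primary estimator of the model $m$ is

$$Q_m(y\mid x_N;z_1^{N-1})=\frac{\mathbf 1(y\in A_s)\,f(\mu_{N-1}(s,y))}{\sum_{y'\in A_s}f(\mu_{N-1}(s,y'))}.$$

For a table of counts $\mu$, a pair $(x,y)$ counted in $\mu$, and $s=s(x)$, define the *score*

$$q_m(x,y;\mu)=\frac{\mathbf 1(y\in A_s)\,f(\mu(s,y)-1)}{\nu_N(s)+\sum_{y'\in A_s}\gamma_{\mu(s,y')}}.\tag{6}$$

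With $u(0)=0$ and $u(n)=1/n$ for $n\ge1$, define also

$$U_m(\mu)=\sum_{s\in\mathcal S}\Big(\sum_{y\in A_s}u(\mu(s,y))+\sum_{y\notin A_s}\mu(s,y)\Big).$$

For the full sample we write $q_{m,i}=q_m(x_i,y_i;\mu_N)$, $L_m=-\sum_i\log q_{m,i}$, and $U_m=U_m(\mu_N)$. Since $f$ is increasing,

$$Q_m(y_i\mid x_i;z^{-i})\ge q_{m,i}.\tag{7}$$

Aggregation will cost a small multiple $\kappa U_m$, so the quantity to control is $L_m+\kappa U_m$. Put

$$\rho(0)=\gamma_0,\qquad\rho(n)=\gamma_n+n\log\frac n{f(n-1)}+\frac\kappa n\quad(n\ge1).$$

Let $\hat L=\sum_s\nu_N(s)\log\nu_N(s)-\sum_{s,y}\mu_N(s,y)\log\mu_N(s,y)$, which equals $\min_\theta\mathcal L(P_{\mathcal S,\theta})$. If $y_i\in A_{s(x_i)}$ for all $i$, applying $\nu\log(1+x/\nu)\le x$ to the denominators in (6) gives

$$L_m+\kappa U_m\le\hat L+\sum_{s\in\mathcal S}\sum_{y\in A_s}\rho(\mu_N(s,y)).\tag{8}$$

### A. A Rule for Exchangeable Samples

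*Theorem 1:* Let $0<\kappa\le1/(4H_a^2)$ and $\gamma_n=1-2\kappa H_{\min(n,a)}$. This is a rule. For every sample and every $(\mathcal S,\theta)$, with model $m$,

$$L_m+\kappa U_m\le\mathcal L(P_{\mathcal S,\theta})+\sum_{s\in\mathcal S}(k_s+1).$$

*Remark 1:* Laplace's rule $\gamma_n=1$ has $\rho(n)=1+\kappa u(n)$. The slow drift of $\gamma_n$ cancels the last term for all counts up to $a$.

*Proof of Theorem 1:* We may assume $\mathcal L(P_{\mathcal S,\theta})<\infty$, so that (8) applies. The numbers $\delta_n=1-\gamma_n$ satisfy $0\le\delta_n\le2\kappa H_a\le\sqrt\kappa\le1/2$, and (5) follows. Since $-\log(1-x)\le x+x^2$ on $[0,1/2]$, for $n\ge1$ we have

$$\rho(n)\le1-\delta_n+\delta_{n-1}+2\kappa/n.$$

The right side equals $1$ if $n\le a$, and is at most $1+1/a$ otherwise. Also $\rho(0)=1$. The result follows from (8). □

### B. A Rule for Independent Samples

*Theorem 2:* Let $\kappa=1/50$, $\gamma_0=1/2$, $\gamma_1=1$, and $\gamma_n=2/3$ for $n\ge2$. For every i.i.d. law $P_N$ and every $(\mathcal S,\theta)$, with model $m$,

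$$\boldsymbol E_{P_N}[L_m+\kappa U_m]\le\boldsymbol E_{P_N}\mathcal L(P_{\mathcal S,\theta})+\sum_{s\in\mathcal S}\Big(\frac{k_s}2+1\Big).$$

*Remark 2:* This is the rule of Braess and Sauer [12] with $3/4$ replaced by $2/3$. We need a bound for every $N$, with room for $\kappa U_m$, and therefore give a direct proof. The use of the digamma function comes from entropy estimation [19].

*Proof of Theorem 2:* Let $T$ be binomial $B(N,p)$ and $J(p)=\boldsymbol E[T\log T]-Np\log(Np)$. We first prove

$$J(p)\le1-p,\qquad\boldsymbol E\rho(T)\le J(p)+\tfrac12+p.\tag{9}$$

By continuity we may take $0<p<1$. If $T'$ is $B(N-1,p)$, then $\boldsymbol E[TF(T)]=Np\,\boldsymbol EF(1+T')$ for any $F$. Jensen's inequality thus gives $J(p)\le Np\log(1+\frac{1-p}{Np})\le1-p$.

Let $\psi$ be the digamma function, $g(n)=n(\log n-\psi(n))$, and $g(0)=0$. The classical expansion of $\psi$ gives, for $n\ge1$,

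$$\frac12+\frac1{12n}-\frac1{120n^3}\le g(n)\le\frac12+\frac1{12n}.$$

Adding one trial at a time shows that $\boldsymbol EH_{T'}=\sum_{k=1}^{N-1}(1-(1-p)^k)/k$. Hence $\boldsymbol E\psi(1+T')=\psi(N)+\log p+\sum_{k\ge N}(1-p)^k/k$. With $x=Np/(1-p)$ we obtain

$$\begin{aligned}J(p)&=\boldsymbol Eg(T)-pg(N)+Np\sum_{k\ge N}\frac{(1-p)^k}k\\&\ge\boldsymbol Eg(T)-0.55\,p+(1-p)^N\frac x{1+x}.\end{aligned}$$

The last step applies Jensen's inequality to a geometric law of mean $(1-p)/p$.

Put $c_n=\rho(n)-g(n)-1/2$. Then $c_0=0$, $c_1=0.6359\ldots$, and $c_2=-0.3640\ldots$ For $n\ge3$,

$$\rho(n)\le1+\frac1{18n}+\frac1{72n^2}+\frac1{50n}\le1+\frac{0.081}n,\qquad g(n)\ge\frac12+\frac{0.082}n,$$

so $c_n\le0$. Therefore

$$\boldsymbol E\rho(T)-J(p)-\tfrac12\le0.55\,p+(1-p)^N\Big[0.64x-0.18\Big(1-\frac1N\Big)x^2-\frac x{1+x}\Big].$$

Now $(0.64-0.16x)(1+x)=1-0.16(x-1.5)^2\le1$, so the bracket is at most $0.18x^2/N$. Moreover, $(1-p)^Nx^2/N=Np^2(1-p)^{N-2}\le2p$. This proves (9).

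We may assume $\boldsymbol E_{P_N}\mathcal L(P_{\mathcal S,\theta})<\infty$, so that (8) holds almost surely. Let $p_{sy}=\Pr\{s(X)=s,Y=y\}$ and $p_s=\sum_yp_{sy}$. Then

$$\boldsymbol E_{P_N}\hat L=\min_{\theta'}\boldsymbol E_{P_N}\mathcal L(P_{\mathcal S,\theta'})+\sum_s\Big(J(p_s)-\sum_{y\in A_s}J(p_{sy})\Big).$$

Take expectations in (8) and apply (9). □

## IV. Prior on the Models

Define

$$\ell(k)=\log(2ea)+2\log\binom ak,\qquad\ell_m=\sum_{s\in\mathcal S}\ell(k_s),\qquad\pi_m=e^{-\ell_m}.$$

The following is [1, Lemma 1] with supports added.

*Lemma 1:* $\sum_{m\in\mathcal M}\pi_m\le1$.

*Proof of Lemma 1:* At each node, the sum of $\frac12\binom a{|A|}^{-2}$ over nonempty $A\subset\mathcal A$ is $\frac12\sum_{k=1}^a\binom ak^{-1}\le1$. It remains to bound $b_D=\sum_{\mathcal S\in\mathcal C_D}(ea)^{-|\mathcal S|}$. Decomposing a tree at its root gives $b_D=(1+b_{D-1})^a/(ea)$, with $b_{-1}=0$. By induction, $b_D\le1/a$. □

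## V. Aggregation Using a Subsampled Gibbs Estimator

Fix a rule and a number $0<\eta\le1/100$. Let $\kappa=200\eta^2$ and

$$\mathrm{pen}_m(\mu)=\kappa U_m(\mu)+2\eta^2\ell_m.$$

Draw $t$ uniformly in $[0,1/2]$. Then form $B\subset\{1,\dots,N-1\}$ by keeping each index independently with probability $t$. Define a probability on $\mathcal M$ by

$$\tilde w_m\propto\pi_m\,e^{-\eta t\,\mathrm{pen}_m(\mu_{N-1})}\prod_{j\in B}q_m(x_j,y_j;\mu_{N-1})^\eta.\tag{10}$$

These weights do not involve $y_N$. They are well defined because models with full supports have positive scores. Our estimator is

$$G_\eta(y\mid x_N;z_1^{N-1})=\boldsymbol E_{t,B}\sum_{m\in\mathcal M}\tilde w_m\,Q_m(y\mid x_N;z_1^{N-1}).$$

It is symmetric in the training pairs, and every $Q_m$ is trained on all of them, including those in $B$.

*Theorem 3:* For every rule, every $0<\eta\le1/100$, and every sample $z_1^N$,

$$\mathcal L(G_\eta)\le\min_{m\in\mathcal M}\Big\{L_m+200\eta^2U_m+\Big(\frac2\eta+2\eta^2\Big)\ell_m\Big\}.$$

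Our main result follows.

*Theorem 4:* Let $k_s$ denote the size of the support of $\theta_s$.

1) Take $\eta=1/(100+30\log a)$ and the rule of Theorem 1 with $\kappa=200\eta^2$. For every exchangeable $P_N$,

$$R_{P_N}(G_\eta)\le\inf_{\mathcal S\in\mathcal C_D,\,\theta}\Big\{R_{P_N}(P_{\mathcal S,\theta})+\frac1N\sum_{s\in\mathcal S}\big[k_s+(201+60\log a)\,\ell(k_s)\big]\Big\}.$$

2) Take $\eta=1/100$ and the rule of Theorem 2. For every i.i.d. $P_N$,

$$R_{P_N}(G_\eta)\le\inf_{\mathcal S\in\mathcal C_D,\,\theta}\Big\{R_{P_N}(P_{\mathcal S,\theta})+\frac1N\sum_{s\in\mathcal S}\Big[\frac{k_s}2+201\,\ell(k_s)\Big]\Big\}.$$

In particular, (1) holds with $C=a+(201+60\log a)\log(2ea)$ in the first case and with $C=a/2+201\log(2ea)$ in the second.

*Remark 3:* The support-adaptive part of [1, Theorem 4] rests on an i.i.d. bound containing the inverse of the smallest positive probability. The bounds above are uniform in $P_N$. For a fixed law and $N\to\infty$, the bound of [1] can still be the smaller one at intermediate support sizes.

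*Remark 4:* The proof of Theorem 3 uses only the cells of the models and Lemma 1. It therefore applies to any finite family of partitions with supports, provided one model has full supports. It also bounds the expected loss of the estimator that uses a single draw of $(t,B)$.

*Proof of Theorem 4:* In the first case, $4\kappa H_a^2\le800\eta^2(1+\log a)^2\le1$. In the second, $\kappa=1/50$. For $(\mathcal S,\theta)$ of finite risk, apply Theorem 3 to its model, then Theorem 1 or 2, then (4). Since $\ell(k)\ge2$, the leftover term $1+2\eta^2\ell(k_s)$ is at most $\ell(k_s)$. Finally, restricting $\theta$ to full supports does not change $\inf_\theta R_{P_N}(P_{\mathcal S,\theta})$, and $\ell(a)=\log(2ea)$. □

## VI. Proof of the Aggregation Inequality

Fix $z_1^N$ and, until the last step, $t\in[0,1/2]$. For vectors $w$ and $F$ indexed by $\mathcal M$, write $w(F)=\sum_mw_mF_m$. The symbol $\boldsymbol E$ refers to a set $B\subset\{1,\dots,N\}$ containing each index independently with probability $t$. The symbols $\boldsymbol E_i$ and $\boldsymbol E_{ij}$ refer to the same set conditioned on $i\notin B$ and on $i,j\notin B$.

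We compare (10) with ideal weights that see all the labels:

$$W(t,B)=\sum_m\pi_me^{-\eta t\,\mathrm{pen}_m}\prod_{j\in B}q_{m,j}^\eta,\qquad w_m=\frac{\pi_me^{-\eta t\,\mathrm{pen}_m}\prod_{j\in B}q_{m,j}^\eta}{W(t,B)},$$

where $\mathrm{pen}_m=\mathrm{pen}_m(\mu_N)$. For $i\notin B$, let $\tilde w^i$ be the weights (10) computed from $(x_i,z^{-i})$. With $q_i=(q_{m,i})_m$, set

$$v^i_m=\frac{w_mq_{m,i}}{w(q_i)},\qquad h_i^2=\sum_m\Big(\sqrt{v_m^i}-\sqrt{w_m}\Big)^2,\qquad\mathcal H=\sum_i\boldsymbol E_ih_i^2.$$

We have $w(\sqrt{q_i})/\sqrt{w(q_i)}=1-h_i^2/2$. As power means increase with their order,

$$-\log w(q_i)\le-2\log w(\sqrt{q_i})-h_i^2\le-\frac1\eta\log w(q_i^\eta)-h_i^2.\tag{11}$$

Such Hellinger terms are familiar from the theory of tempered posteriors [20]. We show that this gain, together with the penalty, pays for replacing $w$ by $\tilde w^i$.

### A. Influence of One Label

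Each model divides the indices into *classes*. Indices with the same node $s$ and the same letter $y\in A_s$ form one class, and each index with $y_i\notin A_{s(x_i)}$ forms a class by itself. Let $n_{m,i}$ be the size of the class of $i$. Then $U_m=\sum_in_{m,i}^{-2}$.

Let $\Pi_m(i,j)=1/(n_{m,i}-1)$ if $i\ne j$ are in the same class, and $\Pi_m(i,j)=0$ otherwise. This matrix is symmetric and its row sums are at most one. Put

$$\xi_{m,i}=\sum_j\Pi_m(i,j)\big(\mathbf 1(j\in B)-t\big).$$

*Lemma 2:* For $i\notin B$ we have $\tilde w^i_m\propto w_me^{-\eta\phi_m}$, where $\phi_m=\xi_{m,i}+r_m$, $|r_m|\le5/n_{m,i}$, and $|\phi_m|\le5$.

*Proof of Lemma 2:* The two weights vanish on the same models, for which we set $r_m=0$. For any other model, write the ratio of the unnormalized weights, ideal over actual, as $e^{\eta(t+\phi_m)}$. The factor $e^{\eta t}$ is common to all models. Let $n=n_{m,i}$ and $s=s(x_i)$. Adding the label $y_i$ to the counts has three effects on $t+\phi_m$.

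First, $U_m$ changes by at most $1/n$, which contributes at most $1/n$ in absolute value.

Second, the denominator of (6) in the cell $s$ changes by at most $1/n$. It is always at least $\nu_N(s)$ and occurs at most $\nu_N(s)$ times, so it also contributes at most $1/n$.

Third, if $b$ elements of $B$ lie in the class of $i$, their numerators contribute $b\sigma$, where $\sigma=\log(f(k)/f(k-1))$ and $k=n-1$. If $n=1$, this term is absent and $\xi_{m,i}=0$, so $|r_m|\le2+t$. If $n\ge2$, then

$$b\sigma-t=\xi_{m,i}+(b/k)(k\sigma-1).$$

By (5) and the mean value theorem, $\frac{k-1}{k+1}\le k\sigma\le\frac{k+1}{k-1/2}$. This gives $|k\sigma-1|\le3/n$ for $k\ge2$. The same bound holds for $k=1$, because then $0\le\sigma\le\log4$. Thus $|r_m|\le5/n$, and $|\phi_m|\le1+5/2$ when $n\ge2$. □

### B. Cost of the Perturbation

By Lemma 2,

$$-\log\tilde w^i(q_i)=-\log w(q_i)+\Delta_i,\qquad\Delta_i=\log\frac{w(e^{-\eta\phi})}{v^i(e^{-\eta\phi})}.\tag{12}$$

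*Lemma 3:* With $\xi_i=(\xi_{m,i})_m$ and $n_i=(n_{m,i})_m$,

$$\Delta_i\le\eta\,(v^i-w)(\xi_i)+0.9\,h_i^2+\eta^2\,w\big(\xi_i^4/15+91\,n_i^{-2}\big).$$

*Proof of Lemma 3:* Drop the index $i$. Define $c\in[-5,5]$ by $e^{-\eta c}=v(e^{-\eta\phi})$. We use $\log x\le x-1$, and then $0\le e^{-x}-1+x\le x^2$ for $|x|\le1$, to get

$$\Delta\le(w-v)\big(e^{-\eta(\phi-c)}\big)\le\eta(v-w)(\phi)+2\eta^2\sum_m(w_m-v_m)_+(\phi_m^2+c^2).\tag{13}$$

Since $v-w=(\sqrt v-\sqrt w)^2+2\sqrt w(\sqrt v-\sqrt w)$, the Cauchy–Schwarz inequality gives

$$\eta(v-w)(r)\le5\eta h^2+10\eta h\sqrt{w(n^{-2})}\le0.55\,h^2+50\eta^2w(n^{-2}).$$

Let $\tau=\sqrt{w(\phi^4)}$. From $(w-v)_+\le2\sqrt w\,|\sqrt w-\sqrt v|$ we get $\sum(w-v)_+\phi^2\le2h\tau$. Also $\sum(w-v)_+\le\min(1,h)$.

On $[-5,5]$, the absolute slope of $x\mapsto e^{-\eta x}$ lies between $\eta e^{-5\eta}$ and $\eta e^{5\eta}$, so $|c|\le e^{10\eta}v(|\phi|)$. Together with $v\le2w+2(\sqrt v-\sqrt w)^2$, this yields

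$$c^2\le\tfrac54\,v(\phi^2)\le\tfrac54(2\tau+50h^2).$$

The last term of (13) is therefore at most

$$\eta^2(9h\tau+125h^2)\le0.27\,h^2+81\eta^4\tau^2.$$

To conclude, use $\tau^2\le8w(\xi^4)+5000\,w(n^{-2})$ and $81\eta^2\le0.0081$. □

### C. Integration by Parts

*Lemma 4:* $\sum_i\boldsymbol E_i\,(v^i-w)(\xi_i)\le9\mathcal H$.

*Proof of Lemma 4:* For $j\ne i$ and any function $F$,

$$\boldsymbol E_i\big[F(B)(\mathbf 1(j\in B)-t)\big]=t(1-t)\,\boldsymbol E_{ij}\big[F(B\cup\{j\})-F(B)\big].$$

For $i,j\notin B$, let $(w,v)$ and $(w',v')$ be the values of $(w,v^i)$ at $B$ and at $B\cup\{j\}$. The sum to be bounded equals

$$t(1-t)\sum_{i\ne j}\sum_m\Pi_m(i,j)\,\boldsymbol E_{ij}\big[v'_m+w_m-v_m-w'_m\big].\tag{14}$$

We have $v\propto wq_i$, $w'\propto wq_j^\eta$, and $v'\propto wq_iq_j^\eta$. Hence the nonzero vectors $\sqrt{vw'}$ and $\sqrt{v'w}$ are proportional. Let $\beta\le1$ be the sum of the first. The sum of the second is at most one, so coordinatewise

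$$v+w'\ge2\sqrt{vw'}\ge2\beta\sqrt{v'w}.$$

Using $v'\le2w+2(\sqrt{v'}-\sqrt w)^2$, we deduce

$$\begin{aligned}v'+w-v-w'&\le\beta(\sqrt{v'}-\sqrt w)^2+(1-\beta)(v'+w)\\&\le2(\sqrt{v'}-\sqrt w)^2+3(1-\beta)w.\end{aligned}$$

The function $\Lambda(x)=\log w(q_j^x)$ is convex on $(0,\infty)$, so $\Lambda(x/2)-\Lambda(x)/2$ is nonincreasing. Comparing $x=\eta$ with $x=1$ gives

$$\sum_m\big(\sqrt{w'_m}-\sqrt{w_m}\big)^2\le h_j^2.\tag{15}$$

Consequently $1-\beta=\frac12\|\sqrt v-\sqrt{w'}\|^2\le h_i^2+h_j^2$, both evaluated at $B$. The bracket in (14) is thus at most

$$4\big(\sqrt{v'_m}-\sqrt{w'_m}\big)^2+4\big(\sqrt{w'_m}-\sqrt{w_m}\big)^2+3w_mh_i^2+3w_mh_j^2.$$

For $F\ge0$, both $t\,\boldsymbol E_{ij}F(B\cup\{j\})$ and $(1-t)\boldsymbol E_{ij}F(B)$ are at most $\boldsymbol E_iF(B)$. Apply this to the first and third terms, then sum over $j$ using $\sum_j\Pi_m(i,j)\le1$. They contribute at most $4\mathcal H$ and $3t\mathcal H$ to (14).

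Treat the second and fourth terms in the same way with $i$ and $j$ exchanged, using (15) for the second. They contribute at most $4t\mathcal H$ and $3t\mathcal H$. The total is $(4+10t)\mathcal H\le9\mathcal H$. □

### D. The Remainder

*Lemma 5:* $\eta^2\sum_i\boldsymbol E_i\,w\big(\xi_i^4/15+91\,n_i^{-2}\big)\le\boldsymbol E\,w(\mathrm{pen})$.

*Proof of Lemma 5:* For a class $I$ of size $n$, let $\bar\xi_I=|B\cap I|/n-t$. Let $V_m=\sum_I|I|\bar\xi_I^4$, the sum being over the classes of $m$. For $i\in I\setminus B$ we have $|\xi_{m,i}-\bar\xi_I|\le1/n$, hence $\xi_{m,i}^4\le8\bar\xi_I^4+8n^{-2}$. Since $\Pr\{i\notin B\}\ge1/2$,

$$\sum_i\boldsymbol E_i\,w\big(\xi_i^4/15+91\,n_i^{-2}\big)\le2\,\boldsymbol E\,w\Big(\tfrac8{15}(V+U)+91\,U\Big).\tag{16}$$

By Hoeffding's inequality, $T=n\bar\xi_I^2$ satisfies $\Pr\{T>x\}\le2e^{-2x}$. As $n\bar\xi_I^4=T^2/n\le T$,

$$\boldsymbol Ee^{n\bar\xi_I^4}\le1+\frac{\boldsymbol E[T^2e^T]}n\le1+\frac2n\int_0^\infty(2x+x^2)e^{-x}dx=1+\frac8n.$$

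The classes are disjoint, so $\boldsymbol Ee^{V_m}\le e^{8U_m}$. Jensen's inequality and Lemma 1 now give

$$\boldsymbol E\,w(V-8U-\ell)\le\boldsymbol E\log\sum_m\pi_me^{V_m-8U_m}\le0.$$

The right side of (16) is therefore at most $\boldsymbol E\,w(200U+2\ell)$. □

*Proof of Theorem 3:* Combine (11) and (12) with Lemmas 3–5. The coefficient of $\mathcal H$ is $-1+0.9+9\eta<0$, so

$$\sum_i\boldsymbol E_i\big[-\log\tilde w^i(q_i)\big]\le-\frac1\eta\sum_i\boldsymbol E_i\log w(q_i^\eta)+\boldsymbol E\,w(\mathrm{pen}).\tag{17}$$

Let $\Phi(t)=\boldsymbol E\log W(t,B)$. Differentiate both the law of $B$ and the integrand, noting that $W(t,B\cup\{i\})/W(t,B)=w(q_i^\eta)$. This shows that the right side of (17) is $-\Phi'(t)/\eta$. Averaging over $t$, and using (7) and the convexity of $-\log$, we obtain

$$\mathcal L(G_\eta)\le\frac2\eta\big(\Phi(0)-\Phi(1/2)\big).$$

Lemma 1 gives $\Phi(0)\le0$. Keeping only the term $m$ in $W$ gives $\Phi(1/2)\ge-\ell_m-\frac\eta2(L_m+\mathrm{pen}_m)$. □

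## VII. Aggregation for Moderate Alphabets

The numerical constants of Theorem 4 are large. We therefore record a simpler improvement of (2), valid for every $a$. It uses the progressive mixture [3]–[5], with primary estimators that are retrained after each observation.

*Proposition 1:* Let $\ell_0=1+\log a$. Inequality (1) can be achieved with $C=d+\sqrt{2d\ell_0}+\ell_0$, where $d=a-1$ for exchangeable samples and $d=a/2+1$ for i.i.d. samples.

*Remark 5:* For the 27-letter alphabet used in [1], these constants are below $45.3$ and $30$, while (2) exceeds $51.4$. With full supports, Theorem 4 overtakes Proposition 1 only for $a$ around $10^7$ and $10^6$, respectively.

*Proof of Proposition 1:* Let $Q_{\mathcal S}$ be the estimator with full supports, based on Laplace's rule in the exchangeable case and on the rule of Theorem 2 in the i.i.d. case. Trained on $n-1$ pairs, it has expected loss at most $d|\mathcal S|/n$ above that of any $P_{\mathcal S,\theta}$. This is [1, Theorem 1] in the first case, and follows from (4), (7), and Theorem 2 in the second. For $n=1$ it follows from $\log a\le d$.

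Let $c=1+\sqrt{2\ell_0/d}+\ell_0/d$ and $K=\lfloor N/c\rfloor$. For $K<n\le N$, mix the distributions $Q_{\mathcal S}(\cdot\mid x_N;z_1^{n-1})$ with weights proportional to

$$e^{-\ell_0|\mathcal S|}\prod_{K<j<n}Q_{\mathcal S}(y_j\mid x_j;z_1^{j-1}),$$

and average these $N-K$ mixtures. By convexity and exchangeability, the expected loss is at most the average expected loss of the $n$th mixture on $Z_n$. These losses telescope, so the excess risk is at most

$$\frac{|\mathcal S|}{N-K}\Big(\ell_0+d\sum_{K<n\le N}\frac1n\Big).$$

Since $\log c\le\sqrt{2\ell_0/d}$,

$$\sum_{K<n\le N}\Big(\frac cN-\frac1n\Big)\ge\int_0^N\Big(\frac cN-\frac1x\Big)_+dx=c-1-\log c\ge\frac{\ell_0}d.$$

The excess risk is therefore at most $dc|\mathcal S|/N$. □

## VIII. Lower Bounds

The three bounds below adapt known results for one multinomial model, due to Fogel and Feder [13], Krichevskiy [11], and Mourtada [15], respectively.

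*Theorem 5:* Let $\mathcal S$ be a tree whose cells are nonempty, and write $\mathcal E(P_N,\hat P)=R_{P_N}(\hat P)-\inf_\theta R_{P_N}(P_{\mathcal S,\theta})$.

1) If $N=n|\mathcal S|$, every estimator has $\mathcal E(P_N,\hat P)\ge\log(1+(a-1)|\mathcal S|/N)$ for some exchangeable $P_N$.

2) $\liminf_{N\to\infty}N\inf_{\hat P}\sup_P\mathcal E(P^{\otimes N},\hat P)\ge(a-1)|\mathcal S|/2$.

3) Every estimator has risk at least $\log(a-1)/(eN)$ for some i.i.d. law under which $X$ is constant and $Y$ takes two values.

*Remark 6:* Parts 1 and 2 complete the proof of (3). Part 3 shows that a term of order $\log a$ is needed in the support-adaptive bounds of Theorem 4.

*Proof of Theorem 5:* Choose one string in each cell. Draw the $\theta_s$ independently and uniformly from the simplex, and generate the labels from $P_{\mathcal S,\theta}$. For any design independent of $\theta$, the conditional law of $Y_N$ given the observations is Laplace's estimator. This estimator therefore minimizes the average loss.

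For part 1, let the design be a uniformly random ordering of $n$ copies of each chosen string. Given $\mu_N$, the sample is exchangeable. Laplace's estimator gives the pair left out the probability $\mu_N(s,y)/(n+a-1)$, whereas the best parameter gives it $\mu_N(s,y)/n$. Its excess risk is thus $\log(1+(a-1)/n)$ under each of these conditional laws, and no estimator does better on average.

For part 2, let the design be i.i.d. and uniform on the chosen strings. For interior $\theta$, the central limit theorem shows that $2N$ times the divergence of Laplace's estimator, averaged over $X_N$, converges in law to a chi-square variable with $(a-1)|\mathcal S|$ degrees of freedom. Apply Fatou's lemma, first to the sample and then to $\theta$.

For part 3, draw a letter $j$ uniformly from $\{2,\dots,a\}$. Let $Y=j$ with probability $1/N$ and $Y=1$ otherwise. With probability $(1-1/N)^{N-1}\ge1/e$, only the letter $1$ has been observed. On this event $j$ is still uniform, and the conditional Bayes risk is $\log(a-1)/N$. □

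## IX. Conclusion

In the uniform bound (1), not knowing the context tree costs at most $O(\log^2a)$ per node for exchangeable data and $O(\log a)$ per node for i.i.d. data. These costs are added to the optimal parametric constants $a-1$ and $(a-1)/2$. We have not determined their exact order for full supports, and the lower bounds leave open that they are bounded. We have also not addressed computation: the recursion of [1] for mixtures of incomplete trees is exponential in $a$, and it would be useful to reach the same constants in polynomial time.

## References

[1] J.-P. Vert, "Adaptive context trees and text clustering," *IEEE Trans. Inform. Theory*, vol. 47, pp. 1884–1901, 2001.

[2] F. M. J. Willems, Y. M. Shtarkov, and T. J. Tjalkens, "The context-tree weighting method: Basic properties," *IEEE Trans. Inform. Theory*, vol. 41, pp. 653–664, 1995.

[3] A. R. Barron, "Are Bayes rules consistent in information?," in *Open Problems in Communication and Computation*. New York: Springer-Verlag, 1987.

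[4] O. Catoni, *Statistical Learning Theory and Stochastic Optimization*, Lecture Notes in Mathematics, vol. 1851. Berlin: Springer-Verlag, 2004.

[5] Y. Yang, "Mixing strategies for density estimation," *Ann. Statist.*, vol. 28, pp. 75–87, 2000.

[6] B. Bilodeau, D. J. Foster, and D. M. Roy, "Minimax rates for conditional density estimation via empirical entropy," arXiv:2109.10461, 2021.

[7] S. Cohen and E. Le Pennec, "Conditional density estimation by penalized likelihood model selection and applications," arXiv:1103.2021, 2011.

[8] S. Compton, G. Lugosi, J. Mourtada, J. Qian, and N. Zhivotovskiy, "Ratio covers of convex sets and optimal mixture density estimation," arXiv:2602.16142, 2026.

[9] J. Qian and J. Xu, "Multiplicative oracle inequalities for transductive learning via level-set aggregation," arXiv:2603.02043, 2026.

[10] M. M. Høgsgaard, P. Rebeschini, and T. Wegel, "Aggregation with exponential weights is optimal in expectation," arXiv:2607.02247, 2026.

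[11] R. E. Krichevskiy, "Laplace's law of succession and universal encoding," *IEEE Trans. Inform. Theory*, vol. 44, pp. 296–303, 1998.

[12] D. Braess and T. Sauer, "Bernstein polynomials and learning theory," *J. Approx. Theory*, vol. 128, pp. 187–206, 2004.

[13] Y. Fogel and M. Feder, "Leave-one-out learning with log-loss," arXiv:2511.12718, 2025.

[14] L. Paninski, "Variational minimax estimation of discrete distributions under KL loss," in *Advances in Neural Information Processing Systems 17*, 2004.

[15] J. Mourtada, "Estimation of discrete distributions in relative entropy, and the deviations of the missing mass," *Math. Stat. Learn.*, vol. 9, pp. 69–144, 2026.

[16] S. Louati, "Minimax conditional distribution estimation under Kullback–Leibler loss," arXiv:2612.31097, 2026.

[17] G. Leung and A. R. Barron, "Information theory and mixing least-squares regressions," *IEEE Trans. Inform. Theory*, vol. 52, pp. 3396–3410, 2006.

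[18] A. S. Dalalyan and J. Salmon, "Sharp oracle inequalities for aggregation of affine estimators," *Ann. Statist.*, vol. 40, pp. 2327–2355, 2012.

[19] P. Grassberger, "Finite sample corrections to entropy and dimension estimates," *Phys. Lett. A*, vol. 128, pp. 369–373, 1988.

[20] T. Zhang, "From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation," *Ann. Statist.*, vol. 34, pp. 2180–2210, 2006.
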